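# A Square-Root Approximation for Minimum Fill-In

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *minimum fill-in* problem asks for the fewest edges whose addition makes a graph chordal. We give a deterministic polynomial-time algorithm with approximation ratio $O(\sqrt{\min\{k,n\}}\,\log^6 (2k))$ on every unweighted graph, where $n$ is the number of vertices and $k\ge 1$ is the optimum. Only added edges are counted. The best previously published ratio for general graphs is $8k$, due to Natanzon, Shamir and Sharan. The algorithm recurses on separators that are almost cliques, which it finds by rounding a spreading metric. The analysis shows that their disagreements with an optimal solution can be blamed on few vertices, and that these vertices accumulate only additively along the recursion.

## 1 Introduction

Graph completion problems ask for a representation of the vertices by connected subsets of a host, so that adjacent vertices intersect and few other pairs do. When the host is a path, this is interval graph completion. Bornstein and Vempala [3] model it, along with several other linear ordering problems, by *flow metrics*. They close by suggesting that a model of trees might yield new approximation algorithms for problems such as chordal completion, in which the host is a tree.

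Chordal completion is the problem of choosing a sparse pivot order for symmetric Gaussian elimination [13], and it is NP-hard [15]. A solution can be measured by its total number of edges or by its *fill*, the number of edges added. For the first measure, nested dissection gives an $O(\sqrt D\log^4 n)$ approximation in graphs of maximum degree $D$ [1]. The second measure is harder, since nothing can be charged to the edges of the input. For it, [11] obtains fill $8k^2$ when the optimum is $k$. Together with the option of adding every edge, this gives the ratio $O(\min\{k,n\})$. To our knowledge no better ratio has been published for general graphs; see [4] for the history. There is no approximation scheme unless P = NP [4], and no constant ratio under the Small Set Expansion hypothesis [14].

Here we obtain the square root of the known ratio, up to a factor of $O(\log^6(2k))$. More generally, suppose that some chordal completion adds $k\geq 1$ edges, at most $d$ of them at any one vertex. Then our algorithm adds
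$$O\big(k\cdot\min\{d,\sqrt k,\sqrt n\}\cdot\log^6(2k)\big)$$
edges (Theorem 5.1). No assumption is made on the degrees or the density of the input.

Two things stand in the way of divide and conquer. First, a separator must be judged by its missing edges and not by its size, so its cost is quadratic. We deal with this by listing polynomially many sets that approximate all the maximal cliques of an unknown completion. Relative to one such set, linear costs suffice.

Second, turning a separator into a clique can increase the optimum of the subproblems, and this loss could multiply from level to level. We therefore compare every subproblem with one fixed completion of the input. Each of our separators consists of an almost complete part and a few vertices that the algorithm *marks*. The almost complete part disagrees with the fixed completion at only a few vertices, and their number does not depend on earlier separators. Marked vertices may be reused freely, so they are never approximated a second time. The cost of repairing the fixed completion is then charged to its own added edges.

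We use several known ideas: decomposition along minimal separators [12], spreading metrics [5], region growing [6,9], splitting into highly connected subgraphs [10], and the reduction rules of [8,11]. The base case of our recursion is closely related to [2,11]. We work directly with subtrees of a tree and do not use the flow polyhedron of [3].

## 2 A tree model for subproblems

A *hole* is an induced cycle of length at least four, and a graph is *chordal* if it has no hole. A *triangulation* of a graph is a chordal supergraph on the same vertices. Its new edges are *fill edges*, and their ends are *touched*. We write $N(C)$ for the set of neighbors of $C$ outside $C$, and $N[C]=C\cup N(C)$. A vertex is not its own non-neighbor. The number of non-edges inside a set $Z$ is $\bar m(Z)$.

A set $\Sigma$, possibly empty, is a *minimal separator* if its removal leaves at least two *full* components, meaning components $C$ with $N(C)=\Sigma$. Any set that separates two vertices outside it contains a minimal separator.

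Chordal graphs are exactly the intersection graphs of subtrees of a tree. The tree can be chosen to be a *clique tree*, whose nodes are the maximal cliques [7]. Chordality is preserved by taking induced subgraphs, by adding a vertex adjacent to all others, and by gluing two graphs along a clique. Pairwise intersecting subtrees have a common node, which gives the following fact.

$(*)$ *If $Y$ is a maximal clique of a chordal graph $H$ and $C$ is a component of $H-Y$, then some vertex of $C$ is adjacent to all of $N(C)$. In particular, $N(C)\ne Y$.*

Let $G=(V,E)$ be the input graph, with $n$ vertices.

**Definition 2.1** *A* piece *is a pair $P=(U,W)$ with $W\subseteq U\subseteq V$. Its* outside components *are the components of $G[U\setminus W]$. For such a component $D$, let $\partial D$ be its set of neighbors in $W$. The* torso *$\Gamma$ of $P$ is obtained from $G[W]$ by making every $\partial D$ a clique.*

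Equivalently, two vertices of $W$ are adjacent in $\Gamma$ if they are joined by a path of $G[U]$ with no interior vertex in $W$. We start from the piece $(V,V)$ and use three operations.

(i) *Completion* adds all the non-edges of $\Gamma$ and discards the piece.

(ii) *Removal* of $R\subseteq W$ joins $R$ to all of $W$, using at most $n|R|$ edges. It leaves the piece $(U\setminus R,W\setminus R)$, whose torso is $\Gamma-R$.

(iii) *Splitting* along a minimal separator $\Sigma$ of $\Gamma$ adds the non-edges inside $\Sigma$. It leaves one piece $(U,N_\Gamma[C])$ for each component $C$ of $\Gamma-\Sigma$.

In (iii), any two vertices of $N(C)$ are joined through a full component other than $C$. Hence the new torso is exactly $\Gamma[N[C]]$ with $N(C)$ made a clique.

After each operation, any triangulations of the new torsos combine with the added edges to give a triangulation of $\Gamma$. Every non-edge of a new torso is a non-edge of $\Gamma$, and it belongs to only one new torso.

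For the analysis, fix a triangulation $H^*$ of $G$. Let $F$ be its set of fill edges, let $k=|F|$, and let $(T_v)_{v\in V}$ be subtrees representing $H^*$. In a piece $(U,W)$, put $\partial y=\{y\}$ for $y\in W$, and $\partial y=\partial D$ for $y$ in an outside component $D$. The set $\partial y$ is always a clique of the torso.

**Definition 2.2** *An ordered pair $(a,y)\in W\times U$ is* live *if $ay\in F$ and $\partial y$ contains a non-neighbor of $a$ in the torso. We then say that $a$* owns *the pair. Let $\rho(P)$ be the number of live pairs of $P$.*

The initial piece has $2k$ live pairs. The operations distribute them without duplication.

**Lemma 2.3** *After any operation on $P$, the sum of $\rho$ over the new pieces is at most $\rho(P)$.*

**Proof.** This is immediate for completion and removal. Consider a split and a new piece with $W'=N[C]$, and write $\partial'$ for $\partial$ in that piece.

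Suppose that $a\in W'$ and $ay\in F$, but $(a,y)$ is not live in $P$. Then $\partial y\subseteq N_\Gamma[a]$. If $\partial y\subseteq W'$, then $\partial' y=\partial y$ and the pair is still not live. Otherwise take $b\in\partial y\setminus W'$. The vertices $b$ and $y$ lie in the same outside component of the new piece. Since $ab$ is an edge of $\Gamma$, we have $a\in\partial'y$. This set is a clique, so again the pair is not live.

Now suppose that $(a,y)$ is live in two new pieces. Then $a\in\Sigma$. The clique $\partial y$ meets at most one component of $\Gamma-\Sigma$, so one of the two pieces comes from a component $C$ disjoint from $\partial y$. Any outside component of that piece with a neighbor in $C$ is already an outside component of $P$. It follows that $\partial'y\subseteq N(C)$. But $N(C)$ is a clique of the new torso containing $a$, a contradiction. □

A torso may have edges that are not in $H^*$. We say that a set $J\subseteq V$ *accounts for* a piece if every such edge has an end in $J$.

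**Theorem 2.4** *If $J$ accounts for a piece, then its torso has a triangulation $H$ in which*

*(a) every fill edge $ab$ with $a,b\notin J$ gives a live pair $(a,b)$, and*

*(b) every touched vertex outside $J$ owns a live pair.*

**Proof.** For an outside component $D$, the union $T_D=\bigcup_{y\in D}T_y$ is a subtree, and it meets $T_v$ for every $v\in\partial D$. For $v\in W$ define the subtree
$$T'_v=\begin{cases}T_v\cup\bigcup_{D:\,v\in\partial D}T_D & v\in J,\\ T_v & v\notin J.\end{cases}$$
Let $H$ be their intersection graph. It contains $H^*[W]$. Any other edge of the torso lies in some $\partial D$ and has an end in $J$, so it too is in $H$.

Let $ab$ be a fill edge of $H$ with $a\notin J$. If $T_a$ meets $T_b$, as it must when $b\notin J$, then $(a,b)$ is live. Otherwise $T_a$ meets $T_y$ for some $y$ in an outside component $D$ with $b\in\partial D$. Since $ab$ is a non-edge of the torso, $a\notin\partial D$. Thus $ay\in F$ and $(a,y)$ is live. □

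The next lemma bounds the growth of $J$ when an almost complete set is made a clique. The bound does not depend on $|J|$.

**Lemma 2.5** *Let $J$ account for a piece. Let $K\subseteq W$ be such that, in the torso, each vertex of $K$ has at most $2s$ non-neighbors in $K$. Then deleting at most $4s$ vertices from $K\setminus J$ leaves a clique of $H^*$.*

**Proof.** All torso edges inside $K\setminus J$ belong to $H^*$. If $u,v\in K\setminus J$ are non-adjacent in $H^*$, then all but at most $4s$ vertices of $K\setminus J$ are their common neighbors in $H^*$. These form a clique, because $H^*$ has no hole of length four. □

## 3 Separator algorithms

In this section $\Gamma$ is any graph on a set $W$ of at most $n$ vertices, and $M$ is its number of non-edges. Let $w(v)$ be the number of non-neighbors of $v$, so that $w(W)=2M$. From now on, put
$$L=\lceil 32\ln(n+1)\rceil .$$

**Definition 3.1** *A set $Z\subseteq W$ is* $\beta$-balanced *if $w(W\setminus N[C])\ge\beta M$ for every component $C$ of $\Gamma-Z$.*

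If $Z$ is $1/8$-balanced, then every such $N[C]$ contains at most $15M/16$ non-edges.

### 3.1 Linear costs

Suppose that the vertices have costs $c(v)\in[0,\infty]$. Given vertex lengths $x\ge0$, let $d_x$ denote shortest path distance, counting both ends of a path. Consider the following relaxation (SP), in which $x_v=0$ and $c(v)x_v=0$ whenever $c(v)=\infty$:
$$\min\sum_v c(v)x_v\quad\text{subject to}\quad \sum_{u\in W}w(u)\min\{1,d_x(v,N[u])\}\ge \frac M4\qquad\forall v\in W. \tag{1}$$
With the usual distance variables this is a linear program of polynomial size. The indicator vector of any $1/4$-balanced set is feasible. We round by region growing.

**Rounding Algorithm**

Start with $Z=\emptyset$ and repeat the following until no vertex remains.

(1) Pick a remaining vertex $v$. With distances taken in the remaining graph, let
$$B(r)=\{u:d_x(v,u)\le r\},\qquad S(r)=\{u:d_x(v,u)-x_u\le r<d_x(v,u)\}.$$

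(2) Choose $r\in[0,1/16)$ with $c(S(r))\le \frac L2\big(\frac1n+\sum_{u\in B(r)\cup S(r)}c(u)x_u\big)$.

(3) Add $S(r)$ to $Z$ and delete $B(r)\cup S(r)$.

**Theorem 3.2** *From a solution of (SP) of value at most $1$, the algorithm finds a $1/8$-balanced set $Z$ with $c(Z)\le L$.*

**Proof.** Let $g(r)=1/n+\int_0^r c(S(r'))\,dr'$. This is at most the quantity in parentheses in step (2), and hence at most $1+1/n$. If no radius qualified, we would have $g'>Lg/2$ almost everywhere. Then $g(1/16)>e^{L/32}/n\ge1+1/n$, a contradiction. The sets change at only $O(n)$ radii, so a radius can be found.

Each round deletes $v$, so there are at most $n$ rounds. Summing over them gives $c(Z)\le L$.

Each component $C$ of $\Gamma-Z$ lies in one of the balls. If $v$ is its center, then $d_x(v,N[u])<1/16$ for all $u\in N[C]$. Constraint (1) gives $M/4\le 2M/16+w(W\setminus N[C])$, as required. □

### 3.2 The cliques of an unknown triangulation

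**Theorem 3.3** *Given $\Gamma$ and integers $t\ge s\ge1$, one can list in polynomial time a family of vertex sets with the following property. Let $H$ be any triangulation of $\Gamma$. Let $I$ be any set of at most $t$ vertices such that each vertex of $H-I$ lies on at most $s$ fill edges of $H-I$. Then for every maximal clique $\hat Y$ of $H-I$, some listed set $K$ satisfies*
$$K\subseteq\hat Y\cup I\qquad\text{and}\qquad|\hat Y\setminus K|\le12t.$$

**Proof.** List $W$. Then, for every pair $u,v$, list $K_1=N_\Gamma(u)\cap N_\Gamma(v)$ and form the set
$$A=\{y\notin K_1:\ y\text{ has at most }2t\text{ non-neighbors in }K_1\}.$$
Break $A$ into parts as follows. Whenever a part $A'$ has a subset $S$ of at most $7t$ vertices with $\Gamma[A']-S$ disconnected, take one component $C$ and replace $A'$ by $C\cup S$ and $A'\setminus C$. Discard parts of size at most $7t$. For each final part $A'$, list $K_1\cup A'$.

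The sum of $|A'|-7t$ over the retained parts never increases, and parts get strictly smaller. So there are at most $n$ generations of at most $n$ parts each.

We now verify the property. If $\hat Y=W\setminus I$, then $W$ works. Otherwise consider the components of $H-I-\hat Y$ and their neighborhoods in $H-I$. Choose a component whose neighborhood $\sigma$ is largest. By $(*)$, it contains a vertex $u$ adjacent in $H$ to all of $\sigma$, and there is a vertex $v$ in $B=\hat Y\setminus\sigma$. The common neighborhood of $u$ and $v$ in $H-I$ is exactly $\sigma$. For this pair,
$$K_1\subseteq\sigma\cup I,\qquad|\sigma\setminus K_1|\le2s\le2t.$$
If $|B|\le10t$, then $K_1$ works.

Suppose that $|B|>10t$. Each vertex of $B$ has at most $s+t$ non-neighbors in $K_1$, so $B\subseteq A$. Any two non-adjacent vertices of $B$ have at least $|B|-2s>7t$ common neighbors in $B$. Therefore $B$ stays inside one part throughout, and lies in a final part $A'$. It remains to show that $A'\subseteq\hat Y\cup I$.

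Suppose instead that some $y\in A'$ lies in a component of $H-I-\hat Y$, with neighborhood $\sigma'$ in $H-I$. The vertices of $\sigma\setminus\sigma'$ are non-neighbors of $y$. At most $2t$ of them are in $K_1$, and at most $2t$ are outside it. Since $\sigma$ is largest,
$$|\sigma'\setminus\sigma|\le|\sigma\setminus\sigma'|\le4t.$$
The set $(\sigma'\cup I)\cap A'$ is contained in $(\sigma'\setminus\sigma)\cup(\sigma\setminus K_1)\cup I$, so it has at most $7t$ vertices. It separates $y$ from the nonempty set $B\setminus\sigma'$ in $\Gamma[A']$. This contradicts the fact that $A'$ is final. □

### 3.3 Separators that are almost cliques

The next algorithm takes $\Gamma$, an integer $1\le s\le n$, and a set $X\subseteq W$ of marked vertices.

**Separator Algorithm**

Do the following for all integers $s\le t\le n$ and $1\le\tau\le n$, and for each set $K'$ listed by Theorem 3.3 for $\Gamma-X$.

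(1) While some vertex of $K'$ has more than $2s$ non-neighbors in $K'$, delete from $K'$ a vertex with the most.

(2) For $K_0=K'$, and for each $K_0=K'\cap N[z]$ with $z\in W$, define costs as follows. A vertex with more than $\tau$ non-neighbors in $K_0$ has cost $\infty$. For the other vertices,
$$c(v)=\begin{cases}0&v\in K_0\cup X,\\ 1/(2\tau)&v\in K'\setminus K_0,\\ 1/(2tL)&\text{otherwise.}\end{cases}$$

(3) Whenever (SP) has value at most $1$, round it to a set $Z$ and output the *candidate* $(Z,K,R)$, where $K=Z\cap K'$ and $R=Z\setminus(K\cup X)$.

In every candidate, $Z$ is $1/8$-balanced and each vertex of $K$ has at most $2s$ non-neighbors in $K$.

**Theorem 3.4** *Let $H$ be a triangulation of $\Gamma$ with fewer than $M/2$ fill edges. Let $I\subseteq W\setminus X$ be such that each vertex of $H-X-I$ lies on at most $s$ fill edges of $H-X-I$. Put $t=\max\{s,|I|\}$. Let $\tau$ be the number of vertices that are touched or in $I$, or $1$ if there are none. Then some candidate satisfies:*

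*(a) $|R|\le2tL^2$;*

*(b) $\bar m(K)\le2s\tau$;*

*(c) each vertex of $Z$ has at most $3\tau L$ non-neighbors in $K$.*

**Proof.** We first find a balanced maximal clique of $H$. Each edge of a clique tree of $H$ partitions $W$ into a clique $\sigma$ of $H$ and two sides with no edges between them. The non-edges of $\Gamma$ inside $\sigma$ are fill edges, so the two sides have total weight at least $M/2$. Direct the tree edge toward a heavier side, and let $Y$ be a sink. For each component $C$ of $\Gamma-Y$, the set $N[C]$ misses the heavier side of some tree edge at $Y$. Hence $Y$ is $1/4$-balanced.

Extend $Y\setminus(X\cup I)$ to a maximal clique $\hat Y$ of $H-X-I$. Consider the iteration with the given $t,\tau$ and the set $K'$ that Theorem 3.3 provides for $\hat Y$.

We bound the number of deletions in step (1). Let $\mu$ count the non-edges inside $K'$ that have an end in $I$. Suppose that the next deleted vertex has $\delta>2s$ non-neighbors in $K'$. Then $\mu\le t\delta$. Since $K'\subseteq\hat Y\cup I$, at least $\delta-s\ge\delta/2$ of its non-edges are counted by $\mu$. Thus $\mu$ is positive before each deletion, and the deletion multiplies it by at most $1-1/(2t)$. There are at most $4t\ln n+1$ deletions. Afterwards,
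$$|Y\setminus(K'\cup X)|\le t+12t+4t\ln n+1\le tL. \tag{2}$$

Next we choose $K_0$. If $\hat Y\subseteq Y$, take $K_0=K'$. Otherwise the clique $\hat Y\setminus Y$ lies in one component of $H-Y$. By $(*)$, some $z\in Y$ has no neighbor in that component, and we take $K_0=K'\cap N_\Gamma[z]$. In both cases $K_0\subseteq Y\cup I$, and every vertex of $(Y\cap K')\setminus K_0$ is touched.

A non-neighbor in $K_0$ of a vertex of $Y$ is therefore touched or in $I$. So all vertices of $Y$ have finite cost, and (2) gives $c(Y)\le\frac12+\frac12$. By Theorem 3.2, the algorithm outputs a candidate with $c(Z)\le L$.

This gives (a), and also $|K\setminus K_0|\le2\tau L$. Every vertex of $Z$ has finite cost, and hence at most $\tau$ non-neighbors in $K_0$. This gives (c). Finally, $K\subseteq\hat Y\cup I$, so each non-edge inside $K$ has an end that is touched or in $I$. This gives (b). □

Note that the bound in (a) does not depend on $|X|$.

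## 4 The approximation algorithm and its guarantee

### 4.1 Few touched vertices

Call an edge a *hole edge* if it lies on a hole. This can be tested in polynomial time: $ab$ is a hole edge exactly when $a$ and $b$ remain connected after deleting the edge and their common neighbors.

**Lemma 4.1** *The vertices touched by any triangulation of a graph $\Gamma$ cover its hole edges. Conversely, if $Q$ covers the hole edges, then one can find in polynomial time a triangulation whose fill edges have both ends in $Q$.*

**Proof.** Let $ab$ lie on a hole. In the triangulation, a shortest cycle through $ab$ on the vertices of that hole is a triangle. One of its other two edges is a fill edge.

For the converse we use induction on the number of vertices. If all vertices are in $Q$, add every edge. Otherwise take $u\notin Q$. If $u$ is adjacent to all other vertices, triangulate $\Gamma-u$ and put $u$ back.

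In the remaining case, let $C$ be a component of $\Gamma-N[u]$. Then $\Sigma=N(C)$ is a minimal separator. If $a,b\in\Sigma$ are non-adjacent, a shortest path between them through $C$ forms a hole with $u$. Hence $a,b\in Q$, and splitting along $\Sigma$ adds only edges inside $Q$.

A hole in one of the resulting smaller graphs contains at most two vertices of $\Sigma$, and so at most one new edge. Replacing that edge by a shortest path through another full component gives a hole of $\Gamma$. Thus $Q$ covers the hole edges of each smaller graph, and induction applies. Each split decreases the total number of non-edges, so the time is polynomial. □

### 4.2 The recursion

Fix an integer $1\le s\le n$, and put
$$\lambda=10sL^3,\qquad\theta=L(\lambda+4s)=O(sL^4).$$
A call receives a family $\mathcal P$ of pieces and a set $X$ of marked vertices. The first call has $\mathcal P=\{(V,V)\}$ and $X=\emptyset$. We keep pieces in families so that many small pieces can share the cost of step (1).

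**Algorithm**

(1) Form the graph on $V$ consisting of the hole edges of all torsos in $\mathcal P$. Let $Q$ be the vertex set of a maximal matching in it. If $|Q|\le4\theta$, triangulate every torso by Lemma 4.1 and return.

(2) Let $M_0$ be the total number of non-edges in the torsos. Choose a piece $P=(U,W)$ with the largest number $M$ of them. Run the separator algorithm on its torso, with marked set $X\cap W$. The *price* of a candidate is $\bar m(Z)$ if $|R|\le\lambda$, and $n|R|+\bar m(Z\setminus R)$ otherwise. If no price is below $M$, complete $P$ and go to step (5).

(3) Take a cheapest candidate. If $|R|\le\lambda$, add $R$ to $X$. Otherwise remove $R$ from $P$ and from $Z$.

(4) Repeatedly split $P$, and the pieces obtained from it, along minimal separators contained in $Z$, until there are none.

(5) Put pieces into a first subfamily, in decreasing order of their numbers of non-edges, until it has at least $M_0/16$ non-edges or no piece is left. The remaining pieces form a second subfamily. Recurse on each with its own copy of $X$.

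To implement step (4), test for each pair $a,b$ in a torso whether the vertices of $Z\setminus\{a,b\}$ separate them. We run the algorithm for every $s$ and keep the best result.

**Theorem 4.2** *The algorithm finds a triangulation of $G$ in polynomial time. If $G$ has a triangulation with $k\ge1$ fill edges, at most $d$ of them at any vertex, then the algorithm adds $O(k\min\{d,\sqrt k,\sqrt n\}L^6)$ edges.*

**Proof.** The output is a triangulation by the properties of the three operations and Lemma 4.1. We say that a call is *inner* if it does not return in step (1).

*Depth.* All edges added in step (4) lie inside $Z$. Suppose that a piece remaining after this step meets a component $C$ of $\Gamma-Z$, where $\Gamma$ is the torso at the start of the step. Its torso then has all its vertices in $N_\Gamma[C]$. Otherwise its vertices in $N_\Gamma(C)$ would separate two of its vertices, and another split would be possible. So it has at most $15M/16$ non-edges. A remaining torso with all its vertices in $Z$ is complete.

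The other pieces of $\mathcal P$ have at most $M_0/2$ non-edges each. It follows that both subfamilies in step (5) have at most $15M_0/16$ non-edges. Inner calls have $M_0\geq 1$, so they occur only at depths $0,\dots,L-1$. Calls at the same depth have disjoint sets of non-edges, and every split destroys a non-edge. Hence the running time is polynomial.

Let $H^*$ be the triangulation in the statement, and consider the run with
$$s=\min\{d,\lceil\sqrt k\rceil,\lceil\sqrt n\rceil\}.$$

*The invariant.* We claim that at the start of a call of depth $i$, we have $|X|\le i\lambda$, and there is a set $\Delta$ of at most $4si$ vertices such that $X\cup\Delta$ accounts for every piece of $\mathcal P$.

This holds for the first call. After step (3), we have $Z\subseteq K\cup X$, and $X$ has gained at most $\lambda$ vertices. Add to $\Delta$ the at most $4s$ vertices that Lemma 2.5 deletes from $K$. Then $Z\setminus(X\cup\Delta)$ is a clique of $H^*$. Every new torso edge lies inside $Z$, so the claim holds for both recursive calls. In particular, $|X\cup\Delta|\le\theta$ always.

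*The number of calls.* For a given call, let $\rho=\sum_{P\in\mathcal P}\rho(P)$. By Lemma 2.3, these numbers sum to at most $2k$ at each depth.

By Theorem 2.4 and Lemma 4.1, the graph in step (1) is covered by $X\cup\Delta$ together with the owners of live pairs. So $|Q|\le2(\theta+\rho)$, and every inner call has
$$\rho>\theta. \tag{3}$$
There are therefore at most $2kL/\theta$ inner calls.

*The cost of an inner call.* The call adds at most the smaller of $M$ and the cheapest price. We show that this is $O(\theta L\rho)$.

Apply Theorem 2.4 to the chosen piece $P$, with $J=X\cup\Delta$ taken at the start of the call. Let $H$ be the resulting triangulation. By (3), it touches at most $\theta+\rho\le2\rho$ vertices. It has at most $\rho+2\theta\rho$ fill edges. If $M$ is at most twice this number, we are done.

Otherwise, call a vertex a *hub* if it owns more than $s$ live pairs of $P$. The number $h$ of hubs is at most $\rho/s$. Let $I$ consist of the vertices of $W\setminus X$ that are hubs or belong to $\Delta$. By Theorem 2.4(a), Theorem 3.4 applies, with
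$$t\le4sL+h,\qquad\tau\le2\rho.$$
Consider the candidate that it provides. Let $Z'=Z$ if $|R|\le\lambda$, and $Z'=Z\setminus R$ otherwise. At most $|X|+\lambda\le\theta$ vertices of $Z'$ lie outside $K$. Using (3),
$$\bar m(Z')\le2s\tau+\theta(3\tau L+\theta)=O(\theta L\rho).$$

It remains to bound $n|R|$ when $|R|>\lambda$. In that case $2tL^2>10sL^3$, so $h>sL$. This is impossible if $s=d$, since then $h=0$. It is also impossible if $s=\lceil\sqrt k\rceil$, since then $h\le2k/s\le2s$. Hence $s=\lceil\sqrt n\rceil$. As $t\le5h$, we get
$$n|R|\le s^2\cdot10hL^2\le10sL^2\rho=O(\theta L\rho).$$

*The total.* Summing over the $L$ depths, the inner calls add $O(\theta L^2k)$ edges. Any other call adds only edges inside $Q$, and so at most $8\theta^2$ of them. If the first call is inner, there are at most $4kL/\theta$ such calls, and they add $O(\theta Lk)$ edges in all. If the first call is not inner, then $|Q|\le\min\{4\theta,4k\}$, and it adds at most $8\theta k$ edges. The total is $O(\theta L^2k)=O(skL^6)$. □

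## 5 The connection with kernelization

Reduction rules of the kind used in [8,11] let us replace $\log n$ by $\log(2k)$.

**Algorithm**

Do the following for each $\kappa=1,\dots,n^2$, and keep the best result.

(1) Apply the following two rules for as long as possible. If a vertex is on no hole, delete it. If $a,b$ are non-adjacent and there are more than $2\kappa$ vertices $u$ for which $a,u,b$ are consecutive on some hole, add the edge $ab$.

(2) Triangulate the remaining graph by Theorem 4.2.

(3) Restore the deleted vertices in reverse order.

**Theorem 5.1** *The algorithm is deterministic and finds a triangulation of any $n$-vertex graph $G$ in polynomial time. It adds no edges if $G$ is chordal. If $G$ has a triangulation with $k\ge1$ fill edges, at most $d$ of them at any vertex, then it adds*
$$O\big(k\cdot\min\{d,\sqrt k,\sqrt n\}\cdot\log^6(2k)\big)$$
*edges. In particular, it approximates the minimum fill-in $k$ within a factor of $O(\sqrt{\min\{k,n\}}\,\log^6(2k))$.*

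**Proof.** Two non-adjacent neighbors $a,b$ of $u$ lie on a hole with $u$ exactly when they are connected after deleting $N[u]\setminus\{a,b\}$. So both rules can be tested in polynomial time.

We describe step (3). Suppose that $u$ was deleted from a graph $G'$, and let $H$ be a triangulation of $G'-u$. Take all neighborhoods in $G'$. Since $u$ is on no hole, $N(C)$ is a clique for every component $C$ of $G'-N[u]$. Join $u$ to all of $H[N(u)]$, and glue each $H[N[C]]$ to this graph along $N(C)$. The result is a triangulation of $G'$ whose fill edges are all fill edges of $H$. Thus step (3) costs nothing. If $G$ is chordal, every vertex is deleted and no edge is added.

Now take $\kappa=k$, and let $H^*$ be the triangulation in the statement. We claim that $H^*$, restricted to the surviving vertices, always contains the current graph. Suppose that $a,u,b$ are consecutive on a hole and that $u$ is untouched. As in Lemma 4.1, the edge $au$ lies in a triangle of $H^*$ on the vertices of the hole. Its third vertex must be $b$, so $ab$ is a fill edge. At most $2k$ vertices are touched, so the second rule adds only edges of $H^*$. This proves the claim, and shows that step (1) adds at most $k$ edges.

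When step (1) ends, every untouched vertex lies on a hole between the two ends of a fill edge. Each fill edge serves at most $2k$ vertices in this way. Hence at most $2k+2k^2$ vertices remain. Applying Theorem 4.2 with $L=O(\log(2k))$ completes the proof. □

## 6 Further research

Our ratio is polylogarithmic when some near-optimal triangulation adds only polylogarithmically many edges at each vertex. We have not obtained such a ratio for all graphs.

The square root arises in Theorem 2.4. There every vertex of $J\cap\partial D$ takes over the whole subtree $T_D$, so a single live pair may pay for $|J|$ new edges. One could instead route these vertices through $D$ along a flow, and charge a live pair $(a,y)$ only for the flow through $y$. Finding almost complete separators that support such flows with low congestion seems to be the natural next step. It would also bring the method closer to the tree version of flow metrics proposed in [3].
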